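\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[headings]{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\wf}{\mathfrak{w}}
\newcommand{\lopt}{\widehat\lambda}
\newcommand{\sint}{\mathbin{\bullet}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

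\begin{document}

\title[Comparison and rigidity for local utility maximizers]{Comparison and rigidity for the integrability of local utility maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two investors maximize local expected utility in the same market. If the optimizer of the first integrates the asset returns, must that of the second do so? We answer this for every pair of deterministic, time-constant local utility functions that satisfy the Inada condition and have a negative second derivative at zero. Markets are instantaneously arbitrage-free semimartingales with finite local expected utility. Apart from rescalings, the implication holds in all markets exactly when both marginal utilities are $O(1/x)$ at $+\infty$ and the pair satisfies a relative form of reasonable asymptotic elasticity at $-\infty$. In particular, the markets in which a power investor with relative risk aversion below one has an integrable optimizer determine her utility function up to scaling. We also identify the utility functions in this class for which integrability is equivalent to no unbounded profit with bounded risk.
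\end{abstract}

\maketitle

\section{Introduction}

The maximizer of a local criterion is a candidate trading strategy. It becomes an actual strategy only if it integrates the return process $R$. This paper asks how that property depends on the criterion.

For a concave function $g$, the local expected utility $\gf(\lambda)$ is the drift rate of the $g$-variation of $\int_0^\cdot\lambda_t\dd R_t$, and a local optimizer $\lopt^g$ maximizes $\gf$ for each $(\omega,t)$. We take $g$ deterministic and time-constant, with $g''(0)<0$ and the Inada condition, and scale it so that $g'(0)=-g''(0)=1$. The process $R$ is instantaneously arbitrage-free, and $\gf<\infty$. If $R$ is continuous, $\lopt^g$ does not depend on $g$. With jumps, one may ask for which pairs $(g,h)$ the implication
\begin{equation}\label{eq:question}
\lopt^g\text{ integrates }R\quad\Longrightarrow\quad\lopt^h\text{ integrates }R
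\end{equation}
holds in every market.

Local utility goes back to Kallsen \cite{K}. Karatzas and Kardaras \cite{KK} prove that the logarithmic optimizer is integrable if and only if there is no unbounded profit with bounded risk (NUPBR). Pointwise optimizers for power functions underlie the minimal Hellinger measures of Choulli, Stricker, and Li \cite{CSL} and the forward utilities of Choulli and Ma \cite{CM}. Choulli, Deng, and Ma \cite{CDM} relate NUPBR to global utility maximization after a change of measure or localization.

The closest work, and our starting point, is \v{C}ern\'y and Ruf \cite{CR}. Extending \v{C}ern\'y, Ruf, and Schweizer \cite{CRS}, they show that finite cumulative local utility implies integrability under the reasonable asymptotic elasticity (RAE) condition of \cite{KS,S}, and that the converse holds if $g$ is bounded above. Their criteria concern one utility function at a time. To our knowledge, the pairs that satisfy \eqref{eq:question} have not been studied.

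These results suggest that only the tails of $g$ and $h$ should matter, and that a more cautious investor should inherit integrability from a bolder one. Both suggestions are false in general. Theorem~\ref{T:comp} shows that, for $g\neq h$, the implication \eqref{eq:question} holds in every market if and only if both functions satisfy the logarithmic growth condition
\begin{equation}\label{LG}\tag{LG}
\sup_{x>0}xg'(x)<\infty
\end{equation}
and the pair $(g,h)$ satisfies the relative elasticity condition
\begin{equation}\label{RE}\tag{RE}
\text{there are $C\geq1$ and $\kappa>1$ such that }h'(-Cx)\geq\kappa g'(-x)\text{ for all large }x.
\end{equation}
For $h=g$, condition \eqref{RE} is RAE at $-\infty$. Whenever \eqref{eq:question} fails, it fails in a market with two assets. One asset is not always enough.

This leads to a dichotomy (Theorem~\ref{T:rigid}). If $g$ satisfies \eqref{LG} and RAE at $-\infty$, integrability is equivalent to finite cumulative local utility for the capped function $g(\id\wedge1)$. Every other $g$ is \emph{rigid}: it is determined by the markets in which $\lopt^g$ is integrable, even if one looks only at markets with an equivalent martingale measure. For the square-root utility, for instance, an arbitrarily small change on a bounded interval destroys integrability in some market.

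Finally, Theorem~\ref{T:NUPBR} gives the exact range of the Karatzas--Kardaras equivalence, for returns with jumps above $-1$. Integrability of $\lopt^g$ is equivalent to NUPBR precisely when \eqref{LG} holds and $\dom g$ is bounded below. Without \eqref{LG}, neither property implies the other.

Section~\ref{S:2} fixes notation and recalls what we need from \cite{CR}. Section~\ref{S:3} proves two estimates involving the capped utility. The main results are in Section~\ref{S:4}, and the application to NUPBR is in Section~\ref{S:5}. Section~\ref{S:6} constructs the markets in which \eqref{eq:question} fails. Two facts about concave functions are proved in Appendices~\ref{A:A} and~\ref{A:B}.

\section{Setup}\label{S:2}

The horizon $T>0$ is finite. Notation follows \cite{CR}.

\subsection{Local utility functions}
Let $\G$ be the set of concave, non-decreasing, upper semi-continuous $g:\R\to[-\infty,\infty)$ with
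\[
g(x)=x-\tfrac12x^2+o(x^2)\quad(x\to0),\qquad g'(-\infty)=\infty,\qquad g'(\infty)=0.
\]
Here $g'$ means the right derivative $g'_+$, and $g'=\infty$ wherever $g=-\infty$. Kinks, affine pieces, and satiation are allowed. By concavity, $g'_\pm(x)=1-x+o(x)$ as $x\to 0$; see \cite[Proposition~B.1]{CR}.

Every deterministic, time-constant local utility function of \cite{CR} with $g''(0)<0$ and the Inada condition has exactly one rescaling $ag(b\id)$, $a,b>0$, in $\G$. Rescaling divides the optimizers by $b$, so the normalization loses nothing. We put
\[
k_g=g'_-\id^+-g'_+\id^-,\qquad \ell_g=\sup_{x>0}k_g(x)=\sup_{x>0}xg'(x).
\]
Thus \eqref{LG} says that $\ell_g<\infty$. In \eqref{RE} we allow $\infty\geq\infty$, so \eqref{RE} holds for every $g$ when $\dom h$ is bounded below.

\begin{definition}
A function $g\in\G$ is \emph{tame} if it satisfies \eqref{LG} and $(g,g)$ satisfies \eqref{RE}. By Lemma~\ref{L:RAE}, the second requirement is RAE at $-\infty$.
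\end{definition}

\begin{example}
The linear risk tolerance functions $g_\rho\in\G$, $\rho\in\R$, are given by $g_\rho'(x)=((1+\rho x)^+)^{-1/\rho}$ for $\rho\ne0$ and $g_0'(x)=\mathrm{e}^{-x}$. The values $\rho=-1,0,1,2$ give the monotone quadratic, exponential, logarithmic, and square-root utilities. For $\rho>0$ the relative risk aversion is $1/\rho$. The function $g_\rho$ is tame if and only if $\rho\leq1$.
\end{example}

\subsection{Drift rates}
Let $R$ be an $\R^d$-valued semimartingale. Write $(b,c,F)$ for its differential characteristics relative to an activity process $A$ and the truncation $\tr=\id\mathbf 1_{|\id|\leq1}$, applied componentwise; see \cite[II.2.9]{JS}. Relations between processes hold $(\mathsf P\times A)$-almost everywhere.

Consider a predictable function $\xi$ that vanishes and is twice Peano-differentiable at $0$. We call $\xi$ \emph{special} if it is finite $F$-almost everywhere and $|\xi|\mathbf 1_{|\xi|>1}$ is $F$-integrable. Its drift rate is then
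\[
b^\xi=D\xi(0)b+\tfrac12\trace(D^2\xi(0)c)+\int\bigl(\xi(x)-D\xi(0)\tr(x)\bigr)F(\dd x).
\]
The map $\xi\mapsto b^\xi$ is linear. It also preserves inequalities that hold near $0$ and $F$-almost everywhere; see \cite[Lemma~C.4(3)]{CR} and its proof. For predictable $\lambda$, let
\[
\nf(\lambda)=b^{(\lambda\id)^2\wedge1}+\bigl|b^{\tr(\lambda\id)}\bigr|.
\]
With $L(R)$ the set of integrands for $R$, one has by \cite[Proposition~4.2]{CR}
\begin{equation}\label{eq:int}
\lambda\in L(R)\quad\Longleftrightarrow\quad\nf(\lambda)\sint A_T<\infty.
\end{equation}

\subsection{Markets and local optimizers}
The process $R$ is \emph{instantaneously arbitrage-free} (INA) if the following holds for each $\lambda\in\R^d$ with $\lambda c=0$ and $F(\lambda x<0)=0$: the quantity $\lambda b-\int\lambda\tr(x)F(\dd x)$ is negative when $F(\lambda x>0)>0$, and zero otherwise. The local expected utility of $g\in\G$ is
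\[
\gf(\lambda)=\lambda b-\tfrac12\lambda c\lambda^\top+\int\bigl(g(\lambda x)-\lambda\tr(x)\bigr)F(\dd x),
\]
with value $-\infty$ if the negative part of the integrand is not integrable.

A \emph{market} is an INA semimartingale, of any dimension and on any stochastic basis, for which the local expected utilities under discussion never equal $+\infty$. The last requirement is automatic for bounded jumps, and for utility functions bounded above. A \emph{local optimizer} for $g$ is a predictable maximizer of $\gf$.

We call a predictable $\lopt$ \emph{critical} for $g$ if $\lopt x\in\dom g$ for $F$-almost all $x$ and, for every predictable $\lambda$ with $\gf(\lambda)>-\infty$, the function
\begin{equation}\label{eq:FOC}
\xi^\lambda=g'_+(\lopt\id)\bigl((\lambda-\lopt)\id\bigr)^+-g'_-(\lopt\id)\bigl((\lambda-\lopt)\id\bigr)^-
\quad\text{is special, with }b^{\xi^\lambda}\leq0.
\end{equation}
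Taking $\lambda=0$ shows that $k_g(\lopt\id)$ is then special, with non-negative drift rate. By \cite[Proposition~3.1]{CR}, every market has a local optimizer, and every local optimizer is critical.

\section{Capped local utility}\label{S:3}

For $g\in\G$, the capped function $\bar g=g(\id\wedge1)$ belongs to $\G$ and is bounded above. If $R$ is INA, its local expected utility $\bar\gf$ therefore has a predictable maximizer, and
\[
\wf^g=\max_{\lambda\in\R^d}\bar\gf(\lambda)
\]
is a predictable process with values in $[0,\infty)$.

The next proposition bounds $\wf^g$ from both sides. The first bound adapts \cite[Corollary~4.3]{CR}. The second borrows from the proof of \cite[Theorem~4.5]{CR} the idea of subtracting the first-order condition from the utility. Here the two come from different investors.

\begin{proposition}\label{P:est}
Let $g,h\in\G$ and let $R$ be INA.
\begin{enumerate}[(1)]
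\item\label{est1} If $g$ satisfies \eqref{LG} and $\lopt$ is critical for $g$, then $\wf^g\leq(\ell_g+1)\nf(\lopt)$.
\item\label{est2} If $h$ satisfies \eqref{LG}, $(g,h)$ satisfies \eqref{RE}, and $\lopt$ is critical for $h$, then $\nf(\lopt)\leq K\wf^g$ for a constant $K$ that depends only on $g$ and $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{est1} Let $\lambda$ be a predictable maximizer of $\bar\gf$. Then $\gf(\lambda)\geq\bar\gf(\lambda)\geq0$, so \eqref{eq:FOC} applies. Write $u=\lopt\id$ and $v=\lambda\id$. We claim that
\begin{equation}\label{eq:cap}
\bar g(v)\leq\xi^\lambda+\tr(u)+(\ell_g+1)(u^2\wedge1).
\end{equation}
Where $u\leq1$, concavity gives $\bar g(v)\leq g(v)\leq g(u)+\xi^\lambda$, and $g(u)\leq\tr(u)$. Where $u>1$, we have $\xi^\lambda=y(v-u)$ with $y\in[0,1]$ and $yu\leq\ell_g$. Hence
\[
\bar g(v)\leq v\wedge1\leq yv+1\leq\xi^\lambda+\ell_g+1.
\]
This proves \eqref{eq:cap}. Now take drift rates and use $b^{\xi^\lambda}\leq0$.

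\ref{est2} Put $k=k_h$ and $\Phi=\id^2\wedge1+|\tr-k|$. We show that there are $\theta>0$ and $K_1\geq1$ such that $f=\theta^{-1}\bar g(\theta\id)$ satisfies
\begin{equation}\label{eq:Phi}
\Phi\leq K_1(f-k)\qquad\text{wherever $k$ is finite.}
\end{equation}
By \eqref{RE}, there is $x_0\geq\ell_h+2$ with $h'(x)\geq\kappa g'(x/C)$ for $x\leq-x_0$. The expansion of $h'_\pm$ at zero and monotonicity give $c_0>0$ with $x-k(x)\geq c_0x^2$ for $|x|\leq x_0$. Choose $\theta\leq\min\{1/C,\,c_0/2,\,x_0^{-2}\}$ so small that
\[
f(x)\geq x-\theta x^2,\qquad|x|\leq x_0.
\]
We check \eqref{eq:Phi} on three ranges.
\begin{itemize}
\item For $|x|\leq x_0$, one has $f-k\geq\frac12(x-k)$ and $\Phi\leq2x^2+(x-k)\leq(1+2/c_0)(x-k)$.
\item For $x>x_0$, one has $f(x)\geq f(x_0)\geq\ell_h+1$. Thus $f-k\geq1$, while $\Phi\leq1+\ell_h$.
\item For $x<-x_0$, concavity gives $f(x)\geq xg'(\theta x)\geq xg'(x/C)\geq k(x)/\kappa$. Thus $f-k\geq(1-1/\kappa)|k|$, while $\Phi=1+|k|\leq2|k|$.
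\end{itemize}

Let $v=\lopt\id$. The function $k(v)$ is special, with $b^{k(v)}\geq0$. Since $f$ is bounded above, \eqref{eq:Phi} shows that $f(v)$ and $\Phi(v)$ are special too. Therefore
\[
\nf(\lopt)\leq b^{\Phi(v)}+b^{k(v)}\leq K_1b^{f(v)}-(K_1-1)b^{k(v)}\leq\frac{K_1}{\theta}\,\bar\gf(\theta\lopt)\leq\frac{K_1}{\theta}\,\wf^g.\qedhere
\]
\end{proof}

\section{Comparison and rigidity}\label{S:4}

A market \emph{separates $g$ from $h$} if every local optimizer for $g$ integrates $R$ and no local optimizer for $h$ does. A market is \emph{simple} if it has two assets and independent increments, and the jumps of each asset lie in $[-\frac12,\frac12]$. The two theorems below are proved at the end of the section.

\begin{theorem}\label{T:comp}
Let $g,h\in\G$ with $g\neq h$.
\begin{enumerate}[(1)]
\item\label{comp1} Suppose $g$ and $h$ satisfy \eqref{LG} and $(g,h)$ satisfies \eqref{RE}. Then there is a constant $K$ such that
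\[
\nf(\lopt^h)\leq K\,\nf(\lopt^g)
\]
in every market, for all local optimizers $\lopt^g$ for $g$ and $\lopt^h$ for $h$. In particular, \eqref{eq:question} holds.
\item\label{comp2} In every other case, some simple market separates $g$ from $h$.
\end{enumerate}
\end{theorem}

Say that a market is \emph{$g$-integrable} if all its local optimizers for $g$ belong to $L(R)$.

\begin{theorem}\label{T:rigid}
For $g\in\G$, the following are equivalent.
\begin{enumerate}[(i)]
\item\label{r1} The function $g$ is tame.
\item\label{r2} In every market and for every local optimizer $\lopt^g$, one has $\lopt^g\in L(R)$ if and only if $\wf^g\sint A_T<\infty$.
\item\label{r3} Every $g$-integrable market remains $g$-integrable when some assets are removed.
\item\label{r4} There is $h\in\G\setminus\{g\}$ such that a market is $g$-integrable if and only if it is $h$-integrable.
\end{enumerate}
If these conditions fail, then for each $h\in\G\setminus\{g\}$ some simple market with an equivalent martingale measure separates $g$ from $h$, or $h$ from $g$.
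\end{theorem}

\begin{remark}
Criterion \ref{r2} covers the logarithm, for which the uncapped criterion is not necessary by \cite[Example~6.1]{CR}. Property \ref{r3} shows that one cannot go further. The optimal value of any local criterion of the portfolio return can only decrease when assets are removed. Hence, if $g$ is not tame, finiteness of such a cumulative value cannot characterise $g$-integrability.
\end{remark}

\begin{corollary}\label{C:LRT}
Let $\rho\neq\rho'$. Every $g_\rho$-integrable market is $g_{\rho'}$-integrable if and only if
\[
\rho<\rho'\leq1\qquad\text{or}\qquad0<\rho'<\rho\leq1.
\]
\end{corollary}

Thus integrability becomes strictly easier as $\rho$ increases through $(-\infty,0]$. It is a single, still weaker, property for all $\rho\in(0,1]$. Each $\rho>1$ is comparable with no other value.

\begin{proof}
Condition \eqref{LG} holds for $g_\rho$ exactly when $\rho\leq1$. The pair $(g_\rho,g_{\rho'})$ satisfies \eqref{RE} if $\rho'>0$. If $\rho'\leq0$, then for each $C\ge1$ the ratio $g'_{\rho'}(-Cx)/g'_\rho(-x)$ tends to $\infty$ for $\rho<\rho'$ and to $0$ for $\rho>\rho'$, as $x\to\infty$. Apply Theorem~\ref{T:comp}.
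\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:comp}]
Part \ref{comp1} follows from the two estimates of Proposition~\ref{P:est} and \eqref{eq:int}. Part \ref{comp2} follows from Lemma~\ref{L:test}\ref{test1} and Proposition~\ref{P:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
Proposition~\ref{P:est} with $h=g$ and \eqref{eq:int} give \ref{r1}$\Rightarrow$\ref{r2}. Removing assets from a market leaves a market and does not increase $\wf^g$, so \ref{r2}$\Rightarrow$\ref{r3}. Proposition~\ref{P:sub} gives \ref{r3}$\Rightarrow$\ref{r1}.

If $g$ is tame, pick $\alpha>0$ with $g'(\alpha)>0$ and let $h=g(\id\wedge\alpha)$. Then $h\in\G\setminus\{g\}$, and Theorem~\ref{T:comp}\ref{comp1} applies to both $(g,h)$ and $(h,g)$. This proves \ref{r1}$\Rightarrow$\ref{r4}. If $g$ is not tame, Lemma~\ref{L:test}\ref{test2} and Proposition~\ref{P:sep} yield the last assertion of the theorem, and with it \ref{r4}$\Rightarrow$\ref{r1}.
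\end{proof}

\section{An application}\label{S:5}

In this section, as in \cite{KK}, all components of $\Delta R$ exceed $-1$. Recall that NUPBR holds if the terminal values of the positive wealth processes $1+\vartheta\sint R$, $\vartheta\in L(R)$, are bounded in probability.

We use the following consequence of \cite[Theorems~3.15 and~4.12]{KK} (Theorems~2.15 and~3.12 in the arXiv version). \emph{If $R$ is INA, there is a process $\pi$, critical for $g_1=\log(1+\id)$, such that NUPBR holds if and only if $\pi\in L(R)$. When the jumps are bounded, $\pi$ is a local optimizer for $g_1$.} In the language of \cite{KK}, INA says that there are no immediate arbitrage opportunities, and $b^{\xi^\lambda}$ in \eqref{eq:FOC} is the relative rate of return $\mathfrak{rel}(\lambda\,|\,\pi)$. The logarithmic local utility need not be finite.

\begin{theorem}\label{T:NUPBR}
Let $g\in\G$, and consider all INA semimartingales with $\Delta R>-1$ and $\gf<\infty$.
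\begin{enumerate}[(1)]
\item\label{n1} The existence of an integrable local optimizer always implies NUPBR if and only if $g$ satisfies \eqref{LG}.
\item\label{n2} NUPBR always implies that all local optimizers are integrable if and only if $g$ satisfies \eqref{LG} and $\inf\dom g>-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $g_1$ satisfies \eqref{LG}, and $(g,g_1)$ satisfies \eqref{RE}. The pair $(g_1,g)$ satisfies \eqref{RE} exactly when $\inf\dom g>-\infty$.

Under the condition in \ref{n1}, Proposition~\ref{P:est} therefore bounds $\nf(\pi)$ by a multiple of $\nf(\lopt^g)$. Under the conditions in \ref{n2}, it bounds $\nf(\lopt^g)$ by a multiple of $\nf(\pi)$. With \eqref{eq:int}, this proves sufficiency in both parts.

If the condition in \ref{n1} fails, then $g\neq g_1$, and by Theorem~\ref{T:comp} a simple market separates $g$ from $g_1$. This market violates NUPBR. If the conditions in \ref{n2} fail, then again $g\neq g_1$, and a simple market separates $g_1$ from $g$. This market satisfies NUPBR.
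\end{proof}

Kallsen and Muhle-Karbe \cite[Theorem~3.1]{KMK} solve the global problem for power utility with risk aversion $p$, for returns that have conditionally independent increments and an equivalent local martingale measure. They assume that the candidate strategy is integrable and that its cumulative local utility is finite. In \cite[Section~5]{CR}, the first assumption is deduced from the second. For $p>1$, neither needs to be imposed on the local optimizer. The martingale measure gives NUPBR, Theorem~\ref{T:NUPBR}\ref{n2} gives integrability, and \cite[Corollary~4.3]{CR} then gives finite cumulative local utility because $g_{1/p}$ is bounded above.

\section{Counterexamples}\label{S:6}

We begin with an explicit market that shows why comparison can fail without \eqref{LG}. An investor collects a non-integrable premium for selling insurance and spends all of it on lottery tickets.

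\begin{example}\label{E:sqrt}
Let $T=1$, let $N^1,N^2$ be independent standard Poisson processes, and put
\[
\dd R^1_t=\dd N^1_t-t\,\dd t,\qquad\dd R^2_t=t\,\dd N^2_t-\dd t.
\]
This process is INA. Let $j(y)=(y^{-\rho}-1)/\rho$, or $j(y)=-\log y$ if $\rho=0$, so that $g_\rho'(j(y))=y$. The local optimizer for $g_\rho$ is $(j(t),\,j(1/t)/t)$. Its drift between jumps is
\[
\frac{t+t^{-1}-t^{1-\rho}-t^{\rho-1}}{\rho}\quad(\rho\neq0),\qquad(t-t^{-1})\log t\quad(\rho=0).
\]
The jump intensity is bounded, so by \eqref{eq:int} the optimizer is integrable exactly when this drift is. The drift vanishes for $\rho=2$ and is not integrable at $0$ for any other $\rho$. In the whole family $(g_\rho)_{\rho\in\R}$, only the square-root investor has an integrable optimizer. The case $\rho=1$ shows that NUPBR fails.
\end{example}

The general construction adds an amplifier to this cancellation. Two investors with $g\neq h$ must disagree about some Poisson bet of fixed size. We tie that bet to the net spending on a pair of tail bets. The $g$-investor is unaffected by the tie. For the $h$-investor it slightly changes the effective price of the tail bets, and these are chosen so that a slight change of price produces a large net spending.

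\subsection{Demand functions}
For $f\in\G$ and $y\in\R$, let $J_f(y)=\argmax_x\{f(x)-yx\}$. This set is empty for $y<0$ and is a non-empty compact interval for $y>0$. Moreover, $J_f(1)=\{0\}$. The graph of $J_f$ is closed, and
\begin{equation}\label{eq:mono}
y<y',\quad x\in J_f(y),\quad x'\in J_f(y')\quad\Longrightarrow\quad x\geq x'.
\end{equation}
The function $j_f=\max J_f$ is positive on $(0,1)$ and negative on $(1,\infty)$. It satisfies
\begin{equation}\label{eq:j}
j_f(\infty)=\inf\dom f,\qquad\sup_{y>0}yj_f(y)=\ell_f.
\end{equation}
Given $g$ and $h$, call $y>0$ \emph{regular} if $J_g(y)$ and $J_h(y)$ are singletons. By \eqref{eq:mono}, all but countably many $y>0$ are regular.

\begin{definition}
A \emph{test sequence} for $(g,h)$ consists of a sign $\sigma\in\{-1,1\}$, numbers $\delta_n\in(0,1)$ tending to $0$, bounded intensities $p^n_1,p^n_2>0$, and regular prices $y^n_1,y^n_2$, such that the net spending
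\[
M_n^f(\nu)=p^n_1y^n_1\,j_f(\nu y^n_1)+p^n_2y^n_2\,j_f(\nu y^n_2)
\]
satisfies
\[
M_n^g(1)=0,\qquad\sigma M^h_n(1-\sigma\delta_n)\to\infty.
\]
It is \emph{viable} if $\sigma=1$ or the products $p^n_iy^n_i$ are bounded.
\end{definition}

The following lemma is proved in Appendix~\ref{A:B}.

\begin{lemma}\label{L:test}
Let $g,h\in\G$.
\begin{enumerate}[(1)]
\item\label{test1} If $g$ or $h$ violates \eqref{LG}, or $(g,h)$ violates \eqref{RE}, then $(g,h)$ has a test sequence.
\item\label{test2} If $g$ is not tame, then $(g,h)$ or $(h,g)$ has a viable test sequence.
\end{enumerate}
\end{lemma}

\subsection{Blocks}\label{SS:blocks}
Fix a finite index set $I$. A \emph{block} consists of intensities $p_i>0$ and prices $y_i>0$, $i\in I$, together with a linear space $H$ of positions $z=(s,(u_i)_{i\in I})$. The return of the position $z$ is
\[
s\,(\dd W_t+\dd t)+\sum_iu_i\,(\dd N^i_t-p_iy_i\,\dd t),
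\]
where $W$ is a Brownian motion and the $N^i$ are independent Poisson processes with intensities $p_i$. These returns are INA: if $s=0$ and all $u_i\geq0$, the drift between jumps is negative unless $z=0$. The local expected utility of $f\in\G$ is
\[
\Gamma_f(z)=s-\tfrac12s^2+\sum_ip_i\bigl(f(u_i)-y_iu_i\bigr).
\]
It is upper semi-continuous and tends to $-\infty$ as $|z|\to\infty$, so it attains its maximum on $H$. From the definition of $\nf$,
\begin{equation}\label{eq:nblock}
\nf(z)\quad\text{differs from}\quad s^2+\Bigl|s-\sum_ip_iy_iu_i\Bigr|\quad\text{by at most}\quad2\sum_ip_i.
\end{equation}

A sequence of blocks with bounded intensities, whose spaces $H_n$ are each spanned by two vectors, can be \emph{concatenated}. Split $(0,T)$ into consecutive intervals of lengths $2^{-n}T$. On the $n$-th interval, let $\dd R^1$ and $\dd R^2$ be the returns of the two vectors spanning $H_n$. Shorten these vectors so that the differential characteristics are bounded uniformly in $n$ and the jumps lie in $[-\frac12,\frac12]$. Then $R$ is a simple market with $A_t=t$.

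By \eqref{eq:int}, a strategy integrates $R$ if $\nf$ is bounded along it. It does not integrate $R$ if $\nf\geq2^n$ on the $n$-th interval for all $n$. Lower bounds that tend to infinity can be brought into this form by passing to a subsequence of blocks.

Suppose in addition that there are numbers $q_i>0$, bounded uniformly over the blocks, with
\begin{equation}\label{eq:q}
\sum_iq_iu_i=\sum_ip_iy_iu_i\qquad\text{on }H_n.
\end{equation}
Regard $p_i$ and $q_i$ as functions of time. There are finitely many jumps, so
\[
\exp\Bigl(-W_T-\tfrac12T+\sum_i\int_0^T(p_i-q_i)\,\dd t+\sum_i\int_0^T\log\frac{q_i}{p_i}\,\dd N^i_t\Bigr)
\]
is strictly positive, and its mean is one. Under the measure with this density, $W_t+t$ is a Brownian motion and $N^i$ has intensity $q_i$. By \eqref{eq:q}, this is an equivalent martingale measure for $R$.

\subsection{Separating two investors}

\begin{proposition}\label{P:sep}
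Let $g,h\in\G$ with $g\neq h$. If $(g,h)$ has a test sequence, some simple market separates $g$ from $h$. If the test sequence is viable, the market can be chosen to have an equivalent martingale measure.
\end{proposition}

\begin{proof}
\emph{Step 1: a bet on which the investors disagree.} The conjugate $y\mapsto\sup_x\{f(x)-yx\}$ on $(0,\infty)$ determines $f\in\G$. It vanishes at $1$ and has derivative $-j_f$ almost everywhere. Since $g\neq h$, there is thus a regular $\eta$ for which $a=j_g(\eta)$ and $a'=j_h(\eta)$ differ. Then $\eta\neq1$, so $a\neq0$. Let $\varepsilon$ be the sign of $a-a'$, and put $\tau=-\sigma\varepsilon$.

\emph{Step 2: the blocks.} We suppress the index $n$ where possible. Take $p_0=1$, $y_0=\eta$, and $p_1,p_2,y_1,y_2,\delta$ from the test sequence. Write $m=p_1y_1u_1+p_2y_2u_2$, and let $H_n$ be defined by
\begin{equation}\label{eq:tie}
u_0=as+\tau\sqrt\delta\,m.
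\end{equation}
If $\sigma=1$, add one more Poisson process, with $p_3=\delta$ and $y_3=1$, and the constraint $u_3=m$. It serves only to produce a martingale measure. If $\sigma=-1$, omit it and read $p_3=0$ below. On $H_n$, the drift between jumps is
\begin{equation}\label{eq:drift}
s-\sum_ip_iy_iu_i=(1-\eta a)s-\bigl(1+p_3+\tau\eta\sqrt\delta\bigr)m.
\end{equation}

\emph{Step 3: the $g$-investor.} The unique unconstrained maximizer of $\Gamma_g$ has $s=1$ and $u_i=j_g(y_i)$. For this position $u_0=a$, $m=M_n^g(1)=0$, and $u_3=0$. Hence it lies in $H_n$. By \eqref{eq:nblock} and \eqref{eq:drift}, its value of $\nf$ is bounded in $n$.

\emph{Step 4: the $h$-investor.} We claim that $\nf(z_n)\to\infty$ for every choice of maximizers $z_n$ of $\Gamma_h$ on $H_n$. Otherwise, pass to a subsequence along which $\nf(z_n)$ is bounded. By \eqref{eq:nblock} and \eqref{eq:drift}, the corresponding $s_n$ and $m_n$ are bounded.

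The concave function $\Gamma_h$ is finite near $0\in H_n$, so Lagrange multipliers exist \cite[Theorem~28.2]{Ro}. That is, for some $\mu_n,\omega_n\in\R$, the point $z_n$ maximizes
\[
\Gamma_h(z)+\mu_n\bigl(u_0-as-\tau\sqrt{\delta_n}\,m\bigr)+\omega_n(m-u_3)
\]
without constraints. If $\sigma=-1$, the last term is absent and we set $\omega_n=0$. This function is a sum of functions of one coordinate each. With $\nu_n=1+\tau\mu_n\sqrt{\delta_n}-\omega_n$, we obtain
\begin{equation}\label{eq:KKT}
s_n=1-a\mu_n,\qquad u^n_0\in J_h(\eta-\mu_n),\qquad u^n_i\in J_h(\nu_ny^n_i)\quad(i=1,2).
\end{equation}
If $\sigma=1$, then also $u^n_3\in J_h(1+\omega_n/\delta_n)$, which forces $\omega_n\geq-\delta_n$. So $\sigma\omega_n\geq-\delta_n$ in both cases.

Since $a\neq0$, the $\mu_n$ are bounded, and we may assume $\mu_n\to\mu$. By \eqref{eq:tie}, $u_0^n\to a-a^2\mu$. As the graph of $J_h$ is closed,
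\[
a-a^2\mu\in J_h(\eta-\mu).
\]
It follows that $\varepsilon\mu>0$. Indeed, if $a>a'$ and $\mu\leq0$, then \eqref{eq:mono} and the regularity of $\eta$ give $a\leq a-a^2\mu\leq a'$, a contradiction. The case $a<a'$, $\mu\geq0$ is symmetric. Hence, for large $n$,
\[
\sigma(1-\nu_n)=\varepsilon\mu_n\sqrt{\delta_n}+\sigma\omega_n\geq\varepsilon\mu_n\sqrt{\delta_n}-\delta_n>\delta_n.
\]
Now \eqref{eq:mono} and \eqref{eq:KKT} yield $\sigma m_n\geq\sigma M_n^h(1-\sigma\delta_n)\to\infty$. This contradicts the boundedness of $m_n$ and proves the claim.

\emph{Step 5: two assets.} Replace $H_n$ by the span of the maximizer of $\Gamma_g$ and one maximizer of $\Gamma_h$. Neither maximal value changes. So every maximizer on the smaller space is a maximizer on $H_n$, and Steps~3 and~4 still apply. Concatenating a subsequence of these blocks gives a simple market that separates $g$ from $h$.

\emph{Step 6: the martingale measure.} If the products $p_iy_i$ are bounded, take $q_i=p_iy_i$ in \eqref{eq:q}. If $\sigma=1$, take
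\[
q_0=\eta,\qquad q_1=\beta p_1y_1,\qquad q_2=\beta p_2y_2,\qquad q_3=1+\delta-\beta,
\]
with $\beta=\beta_n\in(0,1)$ so small that $q_1,q_2\leq1$. Both sides of \eqref{eq:q} then equal $\eta u_0+(1+\delta)m$.
\end{proof}

\subsection{Markets with one asset}

\begin{proposition}\label{P:sub}
If $g\in\G$ is not tame, there is a $g$-integrable simple market whose first asset alone is not $g$-integrable.
\end{proposition}

\begin{proof}
By Subsection~\ref{SS:blocks}, it is enough to find two-dimensional blocks with bounded intensities, and a line in each $H_n$, with the following properties. The value of $\nf$ stays bounded at the maximizers of $\Gamma_g$ on $H_n$, and tends to infinity at the maximizers on the line. We then take the first asset along that line. Regularity below refers to the pair $(g,g)$.

Suppose \eqref{LG} fails. By \eqref{eq:j}, we can choose regular $y_1<1<y_2$ with $n\leq y_1j_g(y_1)\leq y_2|j_g(y_2)|$. Take $p_1=1$, take $p_2\in(0,1]$ with $M_n^g(1)=0$, and let $H_n=\{s=0\}$. The maximizer on $H_n$ has $\nf\leq4$ by \eqref{eq:nblock}. The maximizer on the line $\{s=u_2=0\}$ has $u_1=j_g(y_1)$, and hence $\nf\geq n-4$.

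Suppose $(g,g)$ violates \eqref{RE}. For large $n$, there are $x_n\geq n$ and a regular $y>1$ with
\[
g'(-nx_n)<(1+1/n)y,\qquad y<g'(-x_n).
\]
Use one Poisson process, with price $y$ and intensity $p=1/(yx_n)$, and let $H_n=\R^2$. The maximizer $(1,j_g(y))$ has $-x_n\leq j_g(y)<0$, so $\nf\leq5$. On the line $u=-nx_ns/2$, the one-sided derivatives of $\Gamma_g$ with respect to $s$ at any $s<\frac12$ are at least
\[
1-s-\frac n2\Bigl(\frac{g'(-nx_n)}{y}-1\Bigr)>\frac12-s>0.
\]
The maximizer on this line therefore has $s\geq\frac12$. Its drift between jumps is $s+ns/2\geq n/4$, and \eqref{eq:nblock} concludes.
\end{proof}

The last example shows that two assets are needed in Theorem~\ref{T:comp}\ref{comp2}. With one asset, a more cautious power investor does inherit integrability, also for $\rho>1$.

\begin{example}
Let $d=1$, $0<\rho'<\rho$, and $C=\rho/\rho'$. Write $\gf^\rho,\gf^{\rho'}$ for the local expected utilities of $g_\rho,g_{\rho'}$, and $\lopt^\rho,\lopt^{\rho'}$ for local optimizers. The derivative of $g_\rho-C^{-1}g_{\rho'}(C\id)$ at $x$ is
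\[
(1+\rho x)^{-1/\rho}-(1+\rho x)^{-1/\rho'},
\]
which has the sign of $x$. With $\zeta=\lopt^{\rho'}/C$, this gives
\[
\gf^\rho(\zeta)-\gf^\rho(\theta\zeta)\geq C^{-1}\bigl(\gf^{\rho'}(\lopt^{\rho'})-\gf^{\rho'}(\theta\lopt^{\rho'})\bigr)\geq0,\qquad\theta\in[0,1].
\]
Where $c>0$ or $F\neq0$, the function $\gf^\rho$ is strictly concave, so $|\lopt^\rho|\geq|\zeta|$. Elsewhere INA forces $b=0$, and $\nf$ vanishes. In one dimension, a predictable process dominated by a multiple of an integrand is an integrand. Hence $\lopt^\rho\in L(R)$ implies $\lopt^{\rho'}\in L(R)$.
\end{example}

\appendix

\section{Asymptotic elasticity}\label{A:A}

Reformulations of the following kind are familiar from \cite{KS,S}. We include a proof because $g$ need not be smooth.

\begin{lemma}\label{L:RAE}
For $g\in\G$, the pair $(g,g)$ satisfies \eqref{RE} if and only if
\[
\inf\dom g>-\infty\qquad\text{or}\qquad\liminf_{x\downarrow-\infty}\frac{xg'(x)}{g(x)}>1.
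\]
\end{lemma}

\begin{proof}
We may assume $\dom g=\R$. For $x>0$, the convex function $G(x)=-g(-x)$ has left derivative $G'(x)=g'(-x)$, and $G(x)\leq xG'(x)\leq G(2x)$.

Suppose $xG'(x)\geq\gamma G(x)$ for large $x$, with $\gamma>1$. Then $G(x)/x^\gamma$ is eventually non-decreasing. For $C\geq1$ and large $x$, it follows that
\[
G'(2Cx)\geq\frac{G(2Cx)}{2Cx}\geq\frac{C^{\gamma-1}G(2x)}{2x}\geq\frac{C^{\gamma-1}}2G'(x).
\]
Taking $C$ large gives \eqref{RE}. Conversely, \eqref{RE} gives, for large $x$,
\[
G(x)\leq\frac xC\,G'\Bigl(\frac xC\Bigr)+\Bigl(x-\frac xC\Bigr)G'(x)\leq\Bigl(1-\frac{1-1/\kappa}{C}\Bigr)xG'(x).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{L:test}}\label{A:B}

We first record an elementary fact. Let $j$ be a non-increasing real function on $(0,\infty)$ with $j(1)=0$ and $\sup_yyj(y)=\infty$. Then, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:sens}
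\sup\bigl\{y\bigl(j((1-\delta)y)-j(y)\bigr):\ y\in(0,1)\text{ regular}\bigr\}=\infty.
\end{equation}
To see this, choose $w\in(0,1)$ such that all $w_i=(1-\delta)^iw$, $i\geq0$, are regular. If the supremum were a finite number $B$, then $j(w_{i+1})-j(w_i)\leq B/w_i$ for all $i$. Summation would give $j(w_i)=O(1/w_i)$, and by monotonicity $yj(y)$ would be bounded above.

Throughout, we take $\delta_n=1/n$ with $n$ large, choose regular $y_1<1<y_2$, and pass to subsequences freely. The condition $M_n^g(1)=0$ reads
\begin{equation}\label{eq:bal}
p_1y_1j_g(y_1)=p_2y_2|j_g(y_2)|.
\end{equation}

\begin{proof}[Proof of \ref{test1}]
\emph{Case A: $h$ violates \eqref{LG}.} By \eqref{eq:j} and \eqref{eq:sens}, there is $y_1$ with
\[
y_1\bigl(j_h((1-\delta_n)y_1)-j_h(y_1)\bigr)\geq2n.
\]
Let $p_1=1$ and define $p_2$ by \eqref{eq:bal}, with $y_2$ so large that $p_2\leq1$. If $\dom g=\R$, then \eqref{eq:j} lets us also arrange $p_2y_2\leq1$. By monotonicity, $M^h_n(1-\delta_n)-M^h_n(1+\delta_n)\geq2n$. Hence $M^h_n(1-\delta_n)\geq n$ or $M^h_n(1+\delta_n)\leq-n$. One of these holds for infinitely many $n$, and this gives a test sequence. It is viable if $\dom g=\R$.

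\emph{Case B: $h$ satisfies \eqref{LG} and $g$ does not.} Take $y_2\geq n$ and $p_2=1$. By \eqref{eq:j}, we can choose $y_1$ so that \eqref{eq:bal} gives $p_1\leq1$. Then
\[
M_n^h(1+\delta_n)\leq\ell_h+nj_h(2)\to-\infty.
\]
This is a test sequence with $\sigma=-1$.

\emph{Case C: $(g,h)$ violates \eqref{RE}.} There are $x_n\geq n$ with $h'(-nx_n)<(1+\delta_n)g'(-x_n)$. Choose a regular $y_2$ with
\[
h'(-nx_n)<(1+\delta_n)y_2,\qquad y_2<g'(-x_n).
\]
Then $y_2>1$ for large $n$, because $h'(-\infty)=\infty$. Moreover,
\[
-x_n\leq j_g(y_2)<0,\qquad j_h((1+\delta_n)y_2)\leq-nx_n.
\]
Let $p_2=1/(y_2x_n)$, fix $y_1$ independently of $n$, and define $p_1$ by \eqref{eq:bal}. The right-hand side of \eqref{eq:bal} is at most $1$, so $p_1$ is bounded. Therefore
\[
M_n^h(1+\delta_n)\leq p_1y_1j_h(y_1)-n\to-\infty.
\]
This is a test sequence with $\sigma=-1$. It is viable, since the products $p_iy_i$ are bounded.
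\end{proof}

\begin{proof}[Proof of \ref{test2}]
If $(g,h)$ or $(h,g)$ violates \eqref{RE}, use Case~C. So assume that both pairs satisfy \eqref{RE}. Composing the two inequalities shows that $(g,g)$ satisfies \eqref{RE}. As $g$ is not tame, it violates \eqref{LG}. Furthermore, the two domains are either both equal to $\R$ or both bounded below. In the first situation, Case~A applied to $(h,g)$ gives a viable test sequence.

In the second situation, put $r_g=|\inf\dom g|$ and $r_h=|\inf\dom h|$. Apply \eqref{eq:sens} to $j=\max\{j_g/r_g,\,j_h/r_h\}$ to obtain $y_1$ with
\[
y_1\bigl(j((1-\delta_n)y_1)-j(y_1)\bigr)\geq n.
\]
From here on the roles of $g$ and $h$ are symmetric. After passing to a subsequence and possibly exchanging them, we may assume that $j=j_h/r_h$ at the point $(1-\delta_n)y_1$.

Let $p_1=1$ and define $p_2$ by \eqref{eq:bal}. For fixed $n$, as $y_2\to\infty$, we have $p_2\to0$ and, by \eqref{eq:j},
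\[
M_n^h(1-\delta_n)\longrightarrow r_hy_1\Bigl(\frac{j_h((1-\delta_n)y_1)}{r_h}-\frac{j_g(y_1)}{r_g}\Bigr)\geq r_hn.
\]
A sufficiently large $y_2$ thus gives $p_2\leq1$ and $M_n^h(1-\delta_n)\geq r_hn/2$. This is a test sequence with $\sigma=1$, which is viable.
\end{proof}

\end{document}
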